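# LOWER BOUNDS FOR OPTIMALITY CERTIFICATES IN NONDEGENERATE BILEVEL PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye and Zhu gave a sufficient condition for global optimality in bilevel programming which compares the follower's decision with one fixed reply. We ask how many replies are needed to prove optimality within $\varepsilon$. We treat smooth problems on compact sets that satisfy a strict feasibility condition and have a unique, interior, nondegenerate solution. Let $r\ge1$ be the rank of the derivative of the follower's solution. Let $q$ be the rank, assumed locally constant, of the derivative of the active constraints with respect to the leader's variable. If partial calmness fails, the least number of replies has order exactly $\varepsilon^{-(r/2+q)}$. If it holds, the number is $O(\varepsilon^{-q/2})$ for $q\ge1$ and $O(\log(1/\varepsilon))$ for $q=0$. For such problems with a fixed lower level feasible set, the exchange method converges geometrically if and only if partial calmness holds. We also find the sharp worst case bounds for replies that are polynomials in the leader's variable. Degree four always gives a finite exact certificate in this class, and degree three does not.

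**Key words:** bilevel programming problem, partial calmness, sufficient optimality conditions, discretization, lower bounds

## 1 Introduction

Suppose that a leader announces a decision $x\in X\subset R^n$, and that a follower answers by solving

$$(P_x)\qquad \min\ f(x,y)\quad\text{s.t.}\quad y\in K(x):=\{y\in Y: g(x,y)\le0\},$$

where $Y\subset R^m$. Denote the value of $(P_x)$ by $V(x)$ and its solution set by $\Sigma_x$. The leader's problem is

$$\text{BLPP}\qquad F^*:=\min\{F(x,y):x\in X,\ y\in\Sigma_x\}.$$

Put $Z:=\{(x,y):x\in X,\ y\in K(x)\}$ and $G(x,y):=f(x,y)-V(x)$. The problem is *partially calm* at a solution $(x^*,y^*)$ if this point locally minimizes $F+MG$ on $Z$ for some $M>0$ (Ye and Zhu [17, Proposition 4.2]).

For problems without $g$, Ye and Zhu [17, Theorem 7.1] prove that a feasible point $(x^*,y^*)$ is globally optimal if, for some $s\ge0$ and $\bar y\in\Sigma_{x^*}$, the function

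$$L_s(x,y):=F(x,y)+s\big(f(x,y)-f(x,\bar y)\big)\tag{1}$$

is stationary at $(x^*,y^*)$ and has a positive semidefinite Hessian everywhere. They leave the constrained case for future study. The only fact about the follower that this argument uses at other values of $x$ is that he does at least as well as with the single reply $\bar y$.

To see how far such an argument can go, we drop convexity, admit constraints and allow any finite number of replies. A *reply of degree $k$* is a polynomial map $a:R^n\to R^m$ of degree at most $k$. Replies of degree zero are called *fixed*. A finite set $A$ of replies gives the lower bound

$$\ell(A):=\inf\{F(x,y):(x,y)\in Z,\ f(x,y)\le f(x,a(x))\text{ for all }a\in A\text{ with }a(x)\in K(x)\}$$

for $F^*$. We call $A$ an *$\varepsilon$-certificate* if $\ell(A)\ge F^*-\varepsilon$. Let $N_k(\varepsilon)$ be the least size of an $\varepsilon$-certificate of degree $k$, and write $N=N_0$. The condition of Ye and Zhu implies $N(0)\le1$. Any variant of it with several replies and nonnegative multipliers also produces a certificate.

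The same relaxation underlies the exchange method of Blankenship and Falk [2] and the global algorithm of Mitsos, Lemonidis and Barton [9]. Replies depending on the variables appear in Djelassi [3] and Nie, Wang, Ye and Zhong [11]. Rates for discretized semi-infinite programs were obtained by Still [15] and by Seidel and Küfer [14], under constraint qualifications of the kind that the constraint $G\le0$ violates. Partial calmness has mostly been studied as a qualification for multiplier rules [6, 7], and the sufficient conditions of Mehlitz and Zemkoho [8] are local. We know of no earlier determination of the order of $N_k(\varepsilon)$.

The closest precedent for our counting is the cluster problem in branch and bound (Du and Kearfott [4], Wechsung, Schaber and Barton [16]). There, first order bounds lead to about $\varepsilon^{-n/2}$ boxes near a nondegenerate minimizer. See also the bounds for certified Lipschitz optimization in [1].

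Our results hold under assumptions (A1)–(A3) of Section 3. If the constant rank condition (A4) also holds and $r\ge1$, we obtain the following for each individual problem.

| $N(\varepsilon)$ | $q=0$ | $q\ge1$ |
|---|---|---|
| partially calm | $O(\log(1/\varepsilon))$ | $O(\varepsilon^{-q/2})$ |
| not partially calm | $\asymp\varepsilon^{-r/2}$ | $\asymp\varepsilon^{-(r/2+q)}$ |

The first row has matching lower bounds under explicit conditions. In particular, when no constraint is active, certificates of size $o(\log(1/\varepsilon))$ exist only if the conditions of Ye and Zhu hold at the point $(x^*,y^*)$. These results are in Section 4, and Section 5 gives an example. Section 6 treats the exchange method and Section 7 treats polynomial replies.

## 2 Background

We write $c,C$ for positive constants that may change from line to line and may depend on the problem. They do not depend on the small parameters $\varepsilon,t,\rho,\tau$ or on the replies. The notation $u\asymp u'$ means $cu'\le u\le Cu'$. The closed ball of radius $t$ about $0\in R^n$ is $B_t$. Asymptotic statements refer to $\varepsilon\downarrow0$.

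We shall use three classical facts.

**Proposition 2.1**

(a) [Fiacco [5]] Let $f,g$ be $C^\infty$. Suppose that linear independence of the active gradients, strict complementarity and the second order sufficient condition hold at a Kuhn-Tucker point $y^*\in\operatorname{int}Y$ of $(P_{x^*})$. Then for $x$ near $x^*$, problem $(P_x)$ has exactly one Kuhn-Tucker point $y(x)$ near $y^*$. It is a $C^\infty$ function of $x$ and has the same active set as $y^*$.

(b) [S-lemma, see [12]] Let $Q_0,Q_1$ be real quadratic forms, and let $Q_1$ take a negative value. If $Q_0\ge0$ wherever $Q_1\le0$, then $Q_0+sQ_1$ is positive semidefinite for some $s\ge0$.

(c) [Pólya [13]] If $Q$ is a monic polynomial of degree $j\ge1$ in one variable, then $\{t\in R:|Q(t)|\le\tau\}$ has measure at most $4\tau^{1/j}$.

## 3 The gap of the lower level problem

The following assumptions are in force from now on.

**(A1)** $X$ and $Y$ are compact, and $F,f,g$ are $C^\infty$. For each $x\in X$, the value $V(x)$ is finite and equals $\inf\{f(x,y):y\in Y,\ g(x,y)<0\}$.

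**(A2)** BLPP has a unique solution $(x^*,y^*)$, which is interior to $X\times Y$. Moreover $\Sigma_{x^*}=\{y^*\}$, and the hypotheses of Proposition 2.1(a) hold at $y^*$.

**(A3)** The Hessian of $\Phi(x):=F(x,y(x))$ at $x^*$ is positive definite.

The strict feasibility in (A1) is of the type used in [9]. It holds if each $(P_x)$ has a solution interior to $Y$ that satisfies the Mangasarian-Fromovitz condition.

Let $g_I$ consist of the $p$ constraints active at $(x^*,y^*)$, and put

$$r:=\operatorname{rank}\nabla y(x^*),\qquad q:=\operatorname{rank}\nabla_xg_I(x^*,y^*).$$

Differentiating $g_I(x,y(x))=0$ shows that the row space of $\nabla_xg_I(x^*,y^*)$ lies in that of $\nabla y(x^*)$. Hence $q\le r\le n$. In Section 4 we also assume:

**(A4)** The rank of $\nabla_xg_I$ is constant near $(x^*,y^*)$.

This holds if $g_I$ is affine, if it does not depend on $x$, or if $q=\min\{p,n\}$.

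We normalize so that $x^*=0$, $y^*=0$ and $F^*=0$. The function $V$ is lower semicontinuous by compactness and upper semicontinuous by (A1). Since $Z$ is compact and $\Sigma_0=\{0\}$,

$$(x,y)\in Z,\quad x\to0,\quad G(x,y)\to0\quad\Longrightarrow\quad y\to0.\tag{2}$$

In particular $\Sigma_x=\{y(x)\}$ for small $x$, so $G$ is smooth near the origin.

Split $y=(v,w)\in R^p\times R^{m-p}$ so that $\nabla_vg_I(0,0)$ is invertible, and write $y(x)=(v(x),w(x))$. Then

$$x,\qquad\sigma:=-g_I(x,y),\qquad\omega:=w-w(x)$$

are smooth coordinates near the origin. In them $Z$ is given by $\sigma\ge0$, and $y=y(x)$ is given by $\sigma=0$, $\omega=0$. Let $\hat F,\hat G$ denote $F,G$ in these coordinates.

We have $\hat G(x,0,0)=0$ and $\nabla_\omega\hat G(x,0,0)=0$. The vector $\nabla_\sigma\hat G(0)$ is the multiplier of $g_I$, so its entries are positive. The matrix $\nabla^2_\omega\hat G(0)$ is positive definite by the second order condition. Thus, on $Z$ near the origin, $\hat G$ is increasing in each $\sigma_i$ and

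$$G\asymp|\sigma|+|\omega|^2,\qquad|y-y(x)|\le C\sqrt G.\tag{3}$$

Fix $e\in R^m$ with $\nabla_yg_I(0,0)e<0$. If $e$ is long enough, the mean value theorem gives the following for small $x,y$ and $\tau\ge0$:

$$g_I(x,y)=0,\ \ |a-y|\le\tau\quad\Longrightarrow\quad a+\tau e\in K(x),\ \ G(x,a+\tau e)\le G(x,y)+C\tau.\tag{4}$$

Put $b:=\nabla_\omega\hat F(0)$, and define

$$\nu:=2\ \text{ if BLPP is partially calm at }(x^*,y^*),\qquad\nu:=4\ \text{ otherwise.}$$

The next proposition is a standard exact penalty estimate, in the form that we need.

**Proposition 3.1** The problem is partially calm if and only if $b=0$. Moreover, there is $\kappa>0$ such that for all $(x,y)\in Z$ and $\varepsilon\ge0$,

$$G(x,y)\le\kappa(|x|^2+\varepsilon)^{\nu/2}\quad\Longrightarrow\quad F(x,y)\ge-\varepsilon.\tag{5}$$

**Proof.** By (A3), Taylor's theorem and (3), on $Z$ near the origin we have

$$F\ge c|x|^2-C|\sigma|-|b||\omega|-C|x||\omega|-C|\omega|^2\ge\tfrac c2|x|^2-CG-C|b|\sqrt G.$$

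So $b=0$ implies partial calmness. If $b\ne0$, then $\hat F(0,0,-tb)=-t|b|^2+O(t^2)$ while $\hat G(0,0,-tb)=O(t^2)$, and partial calmness fails.

In both cases $F+CG^{2/\nu}\ge c|x|^2$ on a relatively open neighborhood $U$ of the origin in $Z$. On the compact set $Z\setminus U$ we have $F>0$ wherever $G=0$, by uniqueness of the solution. Hence $\max\{F,G\}$ has a positive lower bound there. The inequality therefore extends to all of $Z$ after $C$ is increased and $c$ decreased. Now choose $\kappa$ with $C\kappa^{2/\nu}\le\min\{c,1\}$. ■

Define the *error* of a finite set $A$ of replies by

$$E_A(x):=\min\{G(x,a(x)):a\in A,\ a(x)\in K(x)\},$$

with $\min\emptyset=+\infty$. Then $\ell(A)$ is the infimum of $F$ over the points of $Z$ with $G(x,y)\le E_A(x)$. This gives two tests.

**(S)** If $E_A(x)\le\kappa(|x|^2+\varepsilon)^{\nu/2}$ on $X$, then $A$ is an $\varepsilon$-certificate.

**(N)** If $A$ is an $\varepsilon$-certificate, $(x,y)\in Z$ and $F(x,y)<-\varepsilon$, then $E_A(x)<G(x,y)$.

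**Proposition 3.2** (a) For every $\delta>0$ there is a finite set $A^\delta$ of fixed replies whose error is at most $\kappa\delta^\nu$ on $X$.

(b) Let $\gamma\ge0$. Suppose that for each small $t>0$ some set of at most $Ct^{-\gamma}$ replies of degree $k$ has error at most $\kappa(t/2)^\nu$ on $B_t$. Then $N_k(\varepsilon)=O(\varepsilon^{-\gamma/2})$ if $\gamma>0$, and $N_k(\varepsilon)=O(\log(1/\varepsilon))$ if $\gamma=0$.

**Proof.** (a) By (A1), each $x$ has some $a\in Y$ with $g(x,a)<0$ and $G(x,a)<\kappa\delta^\nu$. These inequalities persist near $x$, and $X$ is compact.

(b) Fix a small $\delta$, put $t_j=2^{-j}\delta$, and let $J$ be the first index with $t_J\le\sqrt\varepsilon$. Divide $X$ into the regions

$$\{|x|>\delta\},\qquad\{t_j/2<|x|\le t_j\}\ \ (0\le j<J),\qquad B_{t_J}.\tag{6}$$

Use $A^\delta$ on the first region and the sets given for $t_0,\dots,t_J$ on the others. Their union passes test (S) and has at most $|A^\delta|+C\sum_{j\le J}t_j^{-\gamma}$ elements. Since $t_J>\sqrt\varepsilon/2$, the bounds follow. ■

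## 4 The number of fixed replies

We begin with two opposite estimates. The first limits the set of leader decisions for which one reply is accurate. The second constructs accurate sets of replies.

**Proposition 4.1** For small $t,\rho>0$ and every $a\in Y$,

$$\operatorname{vol}\{x\in B_t:a\in K(x),\ G(x,a)\le\rho^2\}\le C\rho^{r+q}t^{n-r}.$$

**Proof.** If the set is nonempty, then $a$ is close to $0$ by (2). By (3), the points of the set satisfy $|g_I(x,a)|\le C\rho^2$ and $|y(x)-a|\le C\rho$.

Choose $q$ components of $g_I(\cdot,a)$, then $r-q$ components of $y(\cdot)$, and then $n-r$ coordinates of $x$, so that their gradients at $x=0$, $a=0$ form a basis of $R^n$. This is possible by the inclusion of row spaces noted in Section 3. These functions define a map $\Psi_a:B_t\to R^n$ whose derivative is uniformly close to one fixed invertible matrix. So $\Psi_a$ is injective and $|\det\nabla\Psi_a|\ge c$. It maps our set into a box of volume $C\rho^{2q}\rho^{r-q}t^{n-r}$. ■

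Fix $\eta\in(0,1]$ and partition $R^m$ into cubes of side $\rho=\eta t^{\nu/2}$. The set $y(B_t)$ lies within distance $Ct^2\le C\rho/\eta$ of an $r$-dimensional ball of radius $Ct$. Hence, for small $t$,

$$y(B_t)\text{ meets at most }C_\eta\,t^{-r(\nu/2-1)}\text{ of these cubes.}\tag{7}$$

**Proposition 4.2** Suppose (A4) holds. Then the hypothesis of Proposition 3.2(b) holds for fixed replies, with $\gamma=q$ if $\nu=2$ and $\gamma=r+2q$ if $\nu=4$.

**Proof.** Let $v=\varphi(x,w)$ be the local solution of $g_I(x,v,w)=0$. By (A4), the map $(x,w)\mapsto(\varphi(x,w),w)$ has constant rank $q+m-p$. By the rank theorem, $p-q$ components of $\varphi$ are smooth functions of $w$ and the other $q$ components.

Let $\rho=\eta t^{\nu/2}$. For each cube $D$ counted in (7), choose $x_D\in B_t$ with $y(x_D)\in D$, and put $w_D=w(x_D)$. For $x\in B_t$ with $y(x)\in D$, define

$$y_D(x):=(\varphi(x,w_D),w_D).$$

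The point $(x,y_D(x))$ has $\sigma=0$ and $|\omega|\le C\rho$. By (3), $G(x,y_D(x))\le C\rho^2$ and $|y_D(x)-y(x)|\le C\rho$.

For fixed $D$, the points $y_D(x)$ thus form a set of diameter at most $C\rho$. This set lies in a graph over $R^q$ whose Lipschitz constant does not depend on $D$. It therefore has a $\rho^2$-net of at most $C\rho^{-q}$ points. Translate each net point by $\rho^2e$, and collect the resulting replies over all $D$.

By (4), this collection has error at most $C\rho^2=C\eta^2t^\nu$ on $B_t$, with $C$ independent of $\eta$. Fix $\eta$ so that the error is at most $\kappa(t/2)^\nu$. By (7), the number of replies is at most $Ct^{-r(\nu/2-1)}t^{-q\nu/2}$. ■

In the partially calm case we also use the variables $\xi=(x,z,\omega)$, where $\sigma_i=z_i^2$. A full neighborhood of $\xi=0$ is mapped onto a neighborhood of the origin in $Z$. As functions of $\xi$, both $F$ and $G$ are smooth and have zero value and gradient at $0$, because $\nabla\Phi(0)=0$ and $b=0$. Denote their quadratic Taylor terms by $F_2$ and $G_2$. By (3) and (A3),

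$$G_2(\xi)\asymp|z|^2+|\omega|^2,\qquad F_2(x,0,0)\asymp|x|^2.\tag{8}$$

**Theorem 4.1** *Suppose that (A1)–(A4) hold and $r\ge1$.*

*(a) If BLPP is not partially calm at $(x^*,y^*)$, then $N(\varepsilon)\asymp\varepsilon^{-(r/2+q)}$.*

*(b) If it is partially calm and $q=0$, then $N(\varepsilon)=O(\log(1/\varepsilon))$.*

*(c) If it is partially calm and $q\ge1$, then $N(\varepsilon)=O(\varepsilon^{-q/2})$. Moreover $N(\varepsilon)\asymp\varepsilon^{-q/2}$ if there is some $M>0$ for which $(x^*,y^*)$ does not locally minimize $F+MG$ on $Z$.*

*In particular, partial calmness is equivalent to $N(\varepsilon)=o(\varepsilon^{-(r/2+q)})$.*

**Proof.** All the upper bounds follow from Propositions 3.2 and 4.2. Let $A$ be an $\varepsilon$-certificate of fixed replies.

Step 1. We prove the lower bound in (a). Here $b\neq0$. Put $t=\sqrt\varepsilon$. If the constant $\Lambda$ is large enough, then for small $t$ and all $x\in B_t$,

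$$\hat F(x,0,-\Lambda t^2b)\le\Phi(x)-\tfrac12\Lambda t^2|b|^2<-\varepsilon,\qquad\hat G(x,0,-\Lambda t^2b)\le Ct^4.$$

By (N), $E_A\le Ct^4$ on $B_t$. Proposition 4.1 with $\rho=Ct^2$ gives

$$ct^n\le|A|\,t^{2(r+q)}t^{n-r}.$$

Hence $|A|\ge ct^{-r-2q}=c\varepsilon^{-(r/2+q)}$.

Step 2. We prove the lower bound in (c). If $F_2$ were positive semidefinite, then (8) would make $F_2+MG_2$ positive definite for every $M>0$. This contradicts the hypothesis. So $F_2\le-c$ on some closed ball in $\xi$-space.

For $\xi$ in this ball and small $t$ we have $F(t\xi)\le-ct^2/2$ and $G(t\xi)\le Ct^2$. Let $t$ be a sufficiently large constant multiple of $\sqrt\varepsilon$. By (N), $E_A\le Ct^2$ on a ball of radius $ct$ contained in $B_{Ct}$. Proposition 4.1 gives $ct^n\le|A|\,t^{r+q}t^{n-r}$, so $|A|\ge c\varepsilon^{-q/2}$. ■

**Remark 4.1** Step 1 uses neither (A3), nor (A4), nor uniqueness of the solution of BLPP. The exponent $r/2+q$ can equal $3n/2$ (see Theorem 7.2). The smallest certificate is then much larger than a uniform grid of mesh $\varepsilon$ on $X$.

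We now examine case (b). There $g_I$ does not depend on $x$ near the origin. So the point $(x,y^*)$ lies in $Z$ for small $x$, and it has coordinates $\sigma=0$, $\omega=-w(x)$. Put $W:=\nabla w(0)$ and $R(\omega):=G_2(0,0,\omega)$. By (8), $G_2$ does not depend on $x$. The function $f(x,y)-f(x,y^*)=G(x,y)-G(x,y^*)$ therefore has zero gradient at $\xi=0$ and quadratic term

$$h(\xi):=G_2(\xi)-R(Wx).$$

Thus $H_s:=F_2+sh$ is the quadratic term of the function $L_s$ in (1), with $\bar y=y^*$.

**Theorem 4.2** *Suppose that (A1)–(A4) hold, $r\ge1$, $q=0$, and BLPP is partially calm at $(x^*,y^*)$.*

*(a) If $H_s$ is positive definite for some $s\ge0$, then $N(0)<\infty$.*

*(b) If $H_s$ is positive semidefinite for no $s\ge0$, then $N(\varepsilon)\asymp\log(1/\varepsilon)$.*

**Proof.** (a) We have $L_s\ge0$ on $Z$ near the origin. Take $A=A^\delta\cup\{y^*\}$ with $\delta$ small, and let $(x,y)\in Z$ satisfy $G(x,y)\le E_A(x)$. If $|x|\ge\delta$, then $F(x,y)\ge0$ by (5). If $|x|<\delta$, then $(x,y)$ is near the origin by (2), and $f(x,y)\le f(x,y^*)$. Hence $F(x,y)\ge L_s(x,y)\ge0$.

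(b) Only the lower bound remains to be proved. Since $q=0$, the function $\varphi$ does not depend on $x$, so $v(x)$ is a smooth function of $w(x)$. Thus $r\ge1$ forces $W\ne0$, and $h(\xi_1)<0$ for some $\xi_1=(x_1,0,0)$.

By the S-lemma there is $\xi_0$ with $h(\xi_0)\le0$ and $F_2(\xi_0)<0$. Adding a small multiple of $\xi_1$ of suitable sign, we may assume $h(\xi_0)<0$. Let $x_0$ be the $x$-component of $\xi_0$, and choose $\theta$ with

$$G_2(\xi_0)<\theta<R(Wx_0).$$

For suitable constants $C_1,\delta$ and all $t\in[C_1\sqrt\varepsilon,\delta]$, we have $F(t\xi_0)<-\varepsilon$ and $G(t\xi_0)\le\theta t^2$. By (N), for each such $t$ an $\varepsilon$-certificate contains a reply $a=(v_a,w_a)\in K(tx_0)$ with $G(tx_0,a)\le\theta t^2$. By (2) and (3), $|a|\le Ct$. Since $\hat G$ increases with $\sigma$,

$$\theta t^2\ge\hat G(tx_0,0,w_a-w(tx_0))=R(w_a-tWx_0)+O(t^3).$$

As $\theta<R(Wx_0)$, this forces $|a|\ge ct$ when $\delta$ is small.

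Therefore one reply can be used only for $t\in[|a|/C,|a|/c]$, an interval whose endpoints have a bounded ratio. At least $c\log(1/\varepsilon)$ such intervals are needed to cover $[C_1\sqrt\varepsilon,\delta]$. ■

**Remark 4.2** Suppose that no constraint is active and $r\ge1$. Then partial calmness means $\nabla F(x^*,y^*)=0$, which is the stationarity condition in [17, Theorem 7.1]. In that case $2H_s$ is the Hessian of $L_s$ at $(x^*,y^*)$, up to a linear change of variables. By Theorems 4.1 and 4.2, if

$$\liminf_{\varepsilon\downarrow0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}=0,$$

then some $L_s$ with $s\ge0$ is stationary and has a positive semidefinite Hessian at $(x^*,y^*)$. So in this class the hypotheses of Ye and Zhu, taken at the solution, are necessary for any exact certificate made of finitely many fixed replies.

## 5 An illustrative example

Let $X=[-1,1]^n$, $Y=[-2,2]^n$ and $\mu>0$. Consider the problem without $g$ given by

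$$f(x,y)=|y-x|^2,\qquad F(x,y)=\mu|x|^2-|y-x|^2+\beta(y_1-x_1).$$

Here $y(x)=x$ and $\Phi(x)=\mu|x|^2$. Assumptions (A1)–(A4) hold with $r=n$ and $q=0$. The problem is partially calm exactly when $\beta=0$, and then

$$L_s=(\mu-s)|x|^2+(s-1)|y-x|^2.$$

All three kinds of behavior occur.

1. If $\beta=0$ and $\mu\ge1$, the condition of Ye and Zhu holds with $s=1$, and one reply is an exact certificate.
2. If $\beta=0$ and $\mu<1$, then $N(\varepsilon)\asymp\log(1/\varepsilon)$.
3. If $\beta\ne0$, then $N(\varepsilon)\asymp\varepsilon^{-n/2}$.

An arbitrarily small linear perturbation of the leader's objective can thus raise the size of a certificate from $1$ to order $\varepsilon^{-n/2}$.

## 6 The exchange method

Suppose that $g$ does not depend on $x$. The method of Blankenship and Falk [2] starts from $A_0=\emptyset$. At step $j$ it finds a global solution $(x_j,y_j)$ of the problem defining $\ell(A_j)$, which exists by compactness. It then picks $a_j\in\Sigma_{x_j}$ and sets $A_{j+1}=A_j\cup\{a_j\}$. Let $\Delta_j:=F^*-\ell(A_j)$.

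**Theorem 6.1** *Suppose that (A1)–(A3) hold, $r\ge1$, and $g$ does not depend on $x$. If BLPP is partially calm at $(x^*,y^*)$, then $\Delta_j\le C\lambda^j$ for some $\lambda\in(0,1)$. Otherwise $\Delta_j\asymp j^{-2/r}$ as $j\to\infty$, and no choice of $j$ fixed replies achieves a better order.*

**Proof.** The sequence $\Delta_j$ is nonincreasing. We count the indices $j$ with $\Delta_j>\varepsilon$. For such $j$ we have $F(x_j,y_j)<-\varepsilon$, so (5) gives

$$G(x_j,a_i)\ge G(x_j,y_j)>\kappa(|x_j|^2+\varepsilon)^{\nu/2}\qquad\text{for all }i<j.\tag{9}$$

Sort these indices by the region of (6) that contains $x_j$.

Let $i<j$ belong to the first region. Then $G(x_i,a_i)=0$ and $G(x_j,a_i)>\kappa\delta^\nu$. Uniform continuity of $G$ gives $|x_i-x_j|\ge c$. So this region has a bounded number of indices.

Let $i<j$ belong to one of the other regions, with outer radius $t$. Then $a_i=y(x_i)$, and the point $(x_j,a_i)$ has $\sigma=0$ because $g$ does not depend on $x$. By (3) and (9),

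$$C|y(x_i)-y(x_j)|^2\ge\kappa(t/2)^\nu.$$

For small $\eta$, the points $y(x_i)$ and $y(x_j)$ therefore lie in different cubes of (7). So this region has at most $Ct^{-r(\nu/2-1)}$ indices.

The total is $O(\log(1/\varepsilon))$ if $\nu=2$ and $O(\varepsilon^{-r/2})$ if $\nu=4$. This proves the upper bounds on $\Delta_j$. If $\nu=4$, Theorem 4.1(a) shows that every set $A$ of at most $j$ fixed replies has $F^*-\ell(A)\ge cj^{-2/r}$. ■

## 7 Polynomial replies

We now let the replies depend on $x$. Assumption (A4) is not needed in this section.

### 7.1 Upper bounds

**Theorem 7.1** *Under (A1)–(A3), $N_k(\varepsilon)$ is at most a constant times the entry in the following table. Where the entry is $1$, we have $N_k(0)<\infty$.*

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|---|
| partially calm | $\varepsilon^{-n/2}$ | $\log(1/\varepsilon)$ | $1$ | $1$ | $1$ |
| not partially calm | $\varepsilon^{-3n/2}$ | $\varepsilon^{-n/2}$ | $\varepsilon^{-n/6}$ | $\log(1/\varepsilon)$ | $1$ |

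**Proof.** Put $d=k+1$, and suppose first that $d\le\nu$. Cover $B_t$ by $C(t/\rho)^n$ balls of radius $\rho=\eta t^{\nu/d}$ with centers in $B_t$. On each ball, the Taylor polynomial $T$ of $y(\cdot)$ of degree $k$ at the center is within $\tau=C\rho^d$ of $y(\cdot)$. By (4), the reply $T+\tau e$ has error at most $C\eta^dt^\nu$ on that ball. For small $\eta$, Proposition 3.2(b) applies with $\gamma=n(\nu/d-1)$. This gives all the unbounded entries.

Now suppose $k\ge\nu$. Let $T$ be the Taylor polynomial of $y(\cdot)$ of degree $\nu$ at $0$, and put

$$a(x):=T(x)+\eta|x|^\nu e.$$

This is a polynomial of degree at most $\nu$, since $\nu$ is even. For each $\eta>0$ we have $|T(x)-y(x)|\le\eta|x|^\nu$ on a small ball $B_\delta$. By (4), $a(x)\in K(x)$ and $G(x,a(x))\le C\eta|x|^\nu$ there. Choose $\eta\le\kappa/C$. Then $A^\delta\cup\{a\}$ passes test (S) with $\varepsilon=0$. ■

### 7.2 Lower bounds

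To prove sharpness we must handle replies with arbitrarily large coefficients, which can be accurate on long, thin, curved sets. We use the following extension of Pólya's inequality. The method of estimating a determinant of monomials through polynomials with a prescribed leading term comes from Zaharjuta's work on the transfinite diameter [18].

**Proposition 7.1** Let $d\ge1$, and let $P_i(x)=x_i^d-a_i(x)$ for $i=1,\dots,n$, where each $a_i$ is a real polynomial on $R^n$ of degree less than $d$. Then for all $\tau>0$,

$$\operatorname{vol}\{x\in R^n:|P_i(x)|\le\tau,\ i=1,\dots,n\}\le C_n\tau^{n/d},$$

where $C_n$ depends only on $n$.

**Proof.** By rescaling $x$ we may take $\tau=1$. Call the set $S$. It is compact, because $\|x\|_\infty^d\le1+\max_i|a_i(x)|$ on it. We may assume that it has positive volume.

Step 1. We decompose $S$. Say that a Borel subset of $R$ has *type* $u\in\mathbb Z$ if its measure lies in $[2^u,2^{u+1})$. Say that a Borel subset of $R^n$ has type $(u_1,\dots,u_n)$ if its projection to the first $n-1$ coordinates is a Borel set of type $(u_1,\dots,u_{n-1})$ and each nonempty section in the last coordinate has type $u_n$.

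Write $\Sigma u=u_1+\dots+u_n$. A set of type $u$ has volume at most $2^{\Sigma u+n}$. Up to a null set, every bounded Borel set is a disjoint union of sets of pairwise different types. To see this, sort the points of $R^{n-1}$ by the type of their section and apply induction to each class. Let $\mathcal U$ be the set of types in this decomposition of $S$.

Step 2. We bound a determinant from above. Let $\Gamma_L$ be the Gram determinant in $L^2(S)$ of the $D_L$ monomials $x^\alpha$ of total degree $|\alpha|\le L$. Write $\alpha=\beta+d\gamma$ with multi-indices $\beta,\gamma$ and $0\le\beta_i<d$. The polynomial $x^\beta\prod_iP_i^{\gamma_i}$ equals $x^\alpha$ plus terms of lower total degree. Substituting these polynomials for the monomials leaves $\Gamma_L$ unchanged. Their norms in $L^2(S)$ are bounded by a number $C_S$ independent of $L$. Hadamard's inequality gives

$$\Gamma_L\le C_S^{2D_L}.\tag{10}$$

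Step 3. We bound the same determinant from below. Order the monomials lexicographically, comparing $\alpha_n$ first, then $\alpha_{n-1}$, and so on. Orthogonalization gives $\Gamma_L=\prod_\alpha\|Q_\alpha\|^2$, where $Q_\alpha$ is $x^\alpha$ plus a combination of earlier monomials.

By Proposition 2.1(c), a monic polynomial $Q$ of degree $j$ in one variable satisfies

$$\int_EQ^2\ge\frac\lambda2\Big(\frac\lambda8\Big)^{2j}$$

whenever $E$ has measure at least $\lambda$. This also holds for $j=0$.

As a polynomial in $x_n$, $Q_\alpha$ has degree $\alpha_n$. Its leading coefficient is a polynomial of the same form in the remaining variables. Integrating over a set of type $u\in\mathcal U$, one variable at a time, we obtain

$$\|Q_\alpha\|^2\ge\prod_{i=1}^n2^{u_i-1}\,2^{2\alpha_i(u_i-3)}.\tag{11}$$

Step 4. We count the types. Let $u,u'\in\mathcal U$. Use the better of the two bounds (11) for each $\alpha$, and compare with (10). This gives

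$$\sum_{|\alpha|\le L}\big(\max\{\alpha\cdot u,\alpha\cdot u'\}-3|\alpha|\big)\le C(S,u,u')\,D_L.$$

Divide by $LD_L$ and let $L\to\infty$. It follows that the mean of $\max\{\theta\cdot u,\theta\cdot u'\}$ over the simplex $\{\theta\ge0:\sum_i\theta_i\le1\}$ is at most $3$.

Each $\theta_i$ has mean $1/(n+1)$. The mean of $|\theta\cdot u|$ defines a norm $\|u\|_*$ on $R^n$ that depends only on $n$. Hence

$$\frac{\Sigma u+\Sigma u'}{n+1}+\|u-u'\|_*\le6.$$

Taking $u=u'$ shows that $\Sigma u=3(n+1)-j$ for an integer $j\ge0$. Two types with the same $j$ satisfy $\|u-u'\|_*\le j$, so there are at most $C_n'(1+j)^n$ of them. By Step 1,

$$\operatorname{vol}S\le\sum_{j\ge0}C_n'(1+j)^n\,2^{4n+3-j}.$$

The sum is finite and depends only on $n$. ■

Now let $X=[-1,1]^n$ and $Y=[-2,2]^{4n+1}$. Write $y=(v,w)$, where $v=(v_{ij})\in R^{n\times4}$ and $w\in R$. For $\nu\in\{2,4\}$ consider

$$\begin{array}{lll}(P^\nu)&\min&|x|^2-w^{4/\nu}\qquad\text{where }(v,w)\text{ solves}\\[2pt]&\min&\sum_{i,j}v_{ij}+w^2\\[2pt]&\text{s.t.}&x_i^j\le v_{ij},\quad i=1,\dots,n,\ \ j=1,\dots,4.\end{array}$$

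For each $x$, the follower solves a convex quadratic program.

**Theorem 7.2** *Problems $(P^2)$ and $(P^4)$ satisfy (A1)–(A4) with $r=q=n$. The first is partially calm and the second is not. They attain the order of every unbounded entry in the first and second rows of Theorem 7.1, respectively. In particular, $(P^4)$ has no finite exact certificate of degree three.*

**Proof.** The follower's solution is $v_{ij}=x_i^j$, $w=0$, and all its multipliers equal $1$. We have

$$G=\sum_{i,j}(v_{ij}-x_i^j)+w^2,\qquad\Phi(x)=|x|^2.$$

Assumptions (A1)–(A3) follow. The constraints with $j=1$ give $r=q=n$ and (A4). Also $b=0$ for $\nu=2$ and $b=-1$ for $\nu=4$, so Proposition 3.1 gives the claims about calmness.

Let $A$ be an $\varepsilon$-certificate of degree $k$, where $d=k+1\le\nu$. Let $|x|^2+\varepsilon<1$. Apply (N) to the points with $v_{ij}=x_i^j$ and $w>(|x|^2+\varepsilon)^{\nu/4}$, and let $w$ decrease to this bound. We find $E_A(x)\le(|x|^2+\varepsilon)^{\nu/2}$. Hence the components $a_{id}$ of some $a\in A$ satisfy

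$$0\le a_{id}(x)-x_i^d\le(|x|^2+\varepsilon)^{\nu/2},\qquad i=1,\dots,n.\tag{12}$$

Suppose $d<\nu$. By Proposition 7.1, one reply satisfies (12) on a subset of $B_{\sqrt\varepsilon}$ of volume at most $C\varepsilon^{\nu n/(2d)}$. These subsets cover the ball. Therefore

$$|A|\ge c\,\varepsilon^{-\frac n2(\nu/d-1)},$$

which is the required power.

Suppose $d=\nu$. Take $x=(1/\zeta,0,\dots,0)$ with $2\le\zeta\le\varepsilon^{-1/2}$. For $a\in A$ put

$$Q_a(\zeta):=\zeta^\nu a_{1\nu}(1/\zeta,0,\dots,0).$$

This is a polynomial of degree at most $\nu$ with zero constant term. By (12), the sets $\{\zeta>0:1\le Q_a(\zeta)\le5\}$ cover $[2,\varepsilon^{-1/2}]$.

Each of these sets consists of at most $2\nu$ compact intervals. Let $[\zeta_1,\zeta_2]$ be one of them, with $\zeta_2\ge2\zeta_1$. The polynomial $\lambda\mapsto Q_a(\zeta_2\lambda)$ is bounded by $5$ on $[1/2,1]$, so its coefficients are bounded by an absolute constant. Its constant term is zero, and hence $1\le Q_a(\zeta_1)\le C\zeta_1/\zeta_2$. Thus the endpoints of every interval have a bounded ratio, and $|A|\ge c\log(1/\varepsilon)$. ■

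## 8 Conclusion and future research

Partial calmness was introduced in order to obtain necessary conditions. Under (A1)–(A4) with $r\ge1$, we have shown that it also governs the size of optimality certificates made of fixed replies. The sufficient condition of Ye and Zhu cannot be extended to the noncalm problems in this class by adding finitely many such replies. Under (A1)–(A3), one quartic reply together with finitely many fixed replies gives an exact certificate, even with lower level constraints. In general the degree cannot be lowered.

These bounds count replies, and not the work needed to evaluate $\ell(A)$. They do not apply to relaxations that also impose the follower's stationarity conditions, as in [10] and optionally in [9], or whose replies depend on $y$, as in [11]. They do show what is lost by omitting these devices. It remains to determine the order of $N_k(\varepsilon)$ for an individual problem when $1\le k\le3$, and to treat solutions at which the follower has several optimal decisions.
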